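# Exponential and Uniform Convergence of Diffusions with Tame Stationary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-explosive reversible diffusions on $\mathbb R^d$ with a given smooth positive stationary density $\pi$. We assume that $\pi$ is *tame*: up to bounded factors it is definable in the real exponential field, as is any density given by a finite formula in arithmetic operations, powers, exponentials and logarithms. For dispersions of power growth, and for a class of anisotropic ones, we show that exponential ergodicity is decided by a single tail probability of $\pi$. No drift condition, symmetry or convexity is assumed. In particular, the Langevin diffusion for a tame $\pi$ is exponentially ergodic if and only if $\pi$ has an exponential moment. A stronger tail condition gives convergence that is uniform in the starting point, and one explicit dispersion achieves this for every tame $\pi$ with a finite logarithmic moment.

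KEYWORDS: Markov chain Monte Carlo, Langevin diffusions, exponential ergodicity, uniform ergodicity, Poincaré inequality, o-minimal structures

AMS Subject Classifications: 60J60, 60J25, 03C64

## 1 Introduction

A density $\pi$ that is known up to a constant can be simulated by running a diffusion for which it is stationary. The dispersion $\sigma$ of the diffusion may be chosen freely, and one would like to read the resulting rate of convergence from simple features of $\pi$.

Stramer and Tweedie [23] did this on the line, extending the study of the Langevin diffusion in [20]. Suppose that the size of the drift and $\sigma^2$ are asymptotic to multiples of $|x|^{\gamma_b}$ and $|x|^{\gamma_s}$, with $\gamma_b\ge\gamma_s-1$. Their Theorem 3.1 states that convergence is exponential exactly when $\gamma_b\ge\min(1,\gamma_s/2)$, and is uniform in the starting point when $\gamma_b>1$. Their Theorem 3.2 deduces that uniformly ergodic diffusions exist for targets with asymptotically exponential or polynomial tails. Complete one-dimensional criteria are now available [3, 15].

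In higher dimensions the corresponding results rest on drift conditions [2, 6, 8, 16, 19]. For example, the recent classification by Mijatović and Xie [16] assumes that $|x|^{d+r}\pi(x)$ and $x\cdot\nabla\log\pi(x)$ have limits which are the same in all directions. Radial conditions of this kind fail for curved ridges and funnels, and a Lyapunov function must then be found for each model. Tail bounds alone are known to suffice under curvature assumptions, by the work of Milman [17]. For polynomial potentials there are sufficient conditions of an algebraic kind [12].

We show that tail bounds alone suffice for all tame targets, in every dimension. Theorem 3.2 gives necessary and sufficient tail conditions for exponential ergodicity and for the logarithmic Sobolev inequality, and a sufficient one for uniform ergodicity. Corollary 3.3 shows that the thresholds of [23] hold for tame targets of any shape, with the tail exponent read from the law of $|x|$. Theorem 3.4 shows that the single choice

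$$\sigma^2(x)=(1+|x|^2)\big(1+\tfrac12\log(1+|x|^2)\big)^3$$

is uniformly ergodic for every tame target with a finite logarithmic moment.

Tameness replaces the asymptotic hypotheses of [23], and it cannot simply be omitted (Example 4). Our constants are not explicit. Our condition for uniform ergodicity is necessary for rotation invariant targets and power dispersions, but in general we prove only a slightly weaker converse.

The proofs use o-minimal geometry. The closest earlier result of this kind known to us is the Poincaré inequality on bounded subanalytic domains, due to Valette and Valette [24]. Section 4 cuts a tame measure into boundedly many pieces that satisfy a Poincaré inequality. Section 5 shows that a piece of small mass can always be deformed into a much heavier one nearby.

## 2 Diffusions with tame stationary distributions

Throughout, $\pi$ is a positive $C^\infty$ probability density on $\mathbb R^d$, $\sigma$ is a $C^\infty$ field of invertible matrices, and $a=\sigma\sigma^T$. We consider

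$$dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad b=\frac{\operatorname{div}(\pi a)}{2\pi}. \tag{1}$$

For $d=1$ this is the model of [23], and $\sigma=I$ gives the Langevin diffusion. We write $\langle x\rangle=(1+|x|^2)^{1/2}$. The relation $f\asymp g$ means that $cg\le f\le Cg$ for positive constants $c,C$, with matrices compared as quadratic forms. Put

$$\mathcal E(f)=\tfrac12\int|\sigma^T\nabla f|^2\,d\pi .$$

The process is non-explosive if and only if there are compactly supported Lipschitz functions $0\le\chi_n\le1$ with $\chi_n\to1$ and $\mathcal E(\chi_n)\to0$; see [9, Section 1.6]. In that case it is reversible, and its transition law $P^t$ has a smooth symmetric density $p_t(x,y)$ with respect to $\pi$. Its Dirichlet form is the closure of $\mathcal E$ on $C_c^\infty$, and the domain contains every bounded locally Lipschitz $f$ with $\mathcal E(f)<\infty$.

A subset of $\mathbb R^n$ is *definable* if it is described by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. A function is definable if its graph is. A family of sets or functions is definable if it is jointly definable in the parameter and the variable.

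**Definition 2.1** The density $\pi$ is *tame* if $\pi\asymp w$ for some definable $w$. The dispersion is *tame, with map* $G$, if $G:\mathbb R^d\to\mathbb R^M$ is a definable $C^1$ immersion and

$$a^{-1}\asymp DG^T DG. \tag{2}$$

For any immersion $G$ we write $|\nabla f|_G=\sup\{|\nabla f\cdot e|:|DG\,e|\le1\}$. Thus (2) says that $|\sigma^T\nabla f|\asymp|\nabla f|_G$. If $|G(x)|\to\infty$ as $|x|\to\infty$, cutoffs of the form $\chi(|G|/R)$ show that $X$ is non-explosive.

Every finite formula in arithmetic operations, real powers, $\exp$, $\log$, $\max$ and $\min$ is definable. The normal distribution function and the Gamma function on $(0,\infty)$ are within bounded factors of definable functions, so they may also appear as factors of $\pi$. For instance, the posteriors of logistic and probit regressions with normal or Student priors are tame.

**Example 1 (Power dispersions)** Suppose that $a\asymp\langle x\rangle^{\gamma}I$, with $\gamma\in\mathbb R$. Take

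$$G(x)=\Big(x\langle x\rangle^{-\gamma/2},\ \int_1^{\langle x\rangle}u^{-\gamma/2}\,du\Big).$$

Put $\theta=|x|^2/\langle x\rangle^2$. The matrix $DG^TDG$ has tangential eigenvalue $\langle x\rangle^{-\gamma}$ and radial eigenvalue $\langle x\rangle^{-\gamma}[(1-\gamma\theta/2)^2+\theta]$, so (2) holds.

For large $|x|$ we have $|G|\asymp|x|^{1-\gamma/2}$ if $\gamma<2$, and $|G|\asymp\log|x|$ if $\gamma=2$. In these cases $X$ is non-explosive. If $\gamma>2$ then $G$ is bounded, and the cutoffs $\chi(|x|/R)$ show that $X$ is non-explosive whenever $\pi(|x|^{\gamma-2})<\infty$.

Definition 2.1 also admits anisotropic choices. For example, if $V$ is smooth and definable then $a^{-1}=I+\nabla V\nabla V^T$ corresponds to $G(x)=(x,V(x))$. □

**Example 2 (Curved ridges)** Let $\pi\propto e^{-V}$ on $\mathbb R^2$, where $V=x_1^2+(x_2-x_1^k)^2$ and $k\ge2$ is an integer. On the curve $x_2=(k+1)x_1^k/2$ we have

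$$x\cdot\nabla V=2x_1^2-\tfrac12(k-1)^2x_1^{2k}\to-\infty .$$

The Langevin drift points strongly outwards there, so radial drift conditions fail. □

**Example 3 (The funnel)** In Neal's example [18], $x_1$ is centred normal and, given $x_1$, the other coordinates are independent $N(0,e^{x_1})$. This density is also tame. □

## 3 Exponential and uniform rates of convergence

We call $X$ *exponentially ergodic* if $\|P^t(x,\cdot)-\pi\|\le C(x)e^{-\kappa t}$ in total variation, for some $\kappa>0$ and all $x,t$. It is *uniformly ergodic* if $C(x)$ can be taken constant.

Exponential ergodicity is equivalent to the Poincaré inequality $\operatorname{Var}_\pi f\le C\mathcal E(f)$. The inequality is sufficient because $\|p_1(x,\cdot)\|_2^2=p_2(x,x)<\infty$, and it is necessary by [21] applied to $P^1$. We also consider the logarithmic Sobolev inequality $\operatorname{Ent}_\pi(f^2)\le C\mathcal E(f)$, which expresses exponential contraction of relative entropy [1].

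In place of a drift criterion we use the following isoperimetric inequality, which is proved in Section 5.

**Proposition 3.1** *Let $\pi$ be tame, and let $\sigma$ be tame with map $G$. Let $\psi\ge1$ be definable, put $\ell(t)=\psi(t)/t$, and suppose that for all large $t$*

$$\psi\text{ is non-decreasing},\qquad \ell\text{ is non-increasing},\qquad \pi(|G|>\psi(t))\le e^{-t}. \tag{3}$$

*Then there are $C$ and $L_0$ such that, for every $L\ge L_0$ and every bounded $C^1$ function $f$ with $\pi(f\ne0)\le e^{-L}$,*

$$\pi(|f|)\le C\,\ell(L)\,\pi(|\sigma^T\nabla f|). \tag{4}$$

Applying (4) to $f^2$ and using the Cauchy–Schwarz inequality gives, for the same $f$,

$$\pi(f^2)\le C\,\ell(L)^2\,\mathcal E(f). \tag{5}$$

Our main result is stated in terms of

$$H(s)=-\log\pi(|G|>s)\in[0,\infty].$$

**Theorem 3.2** *Let $\pi$ be tame, let $\sigma$ be tame with map $G$, and suppose that $X$ is non-explosive.*

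*(i) $X$ is exponentially ergodic if and only if $\liminf_{s\to\infty}H(s)/s>0$.*

*(ii) The logarithmic Sobolev inequality holds if and only if $\liminf_{s\to\infty}H(s)/s^2>0$.*

*(iii) $X$ is uniformly ergodic if*

$$\int^\infty\frac{s\,ds}{H(s)}<\infty, \tag{6}$$

*and in particular if $G$ is bounded. Under (6) there are $C,\kappa>0$ such that $\sup_{x,y}|p_t(x,y)-1|\le Ce^{-\kappa t}$ for all large $t$. Conversely, uniform ergodicity implies $\liminf_{s\to\infty}H(s)/s^2>0$.*

**Proof** (i) If $H(s)\ge cs$ for large $s$, then (3) holds with $\psi(t)=Ct$. Take a smooth compactly supported $\chi$ that equals $1$ on a ball of probability at least $1-e^{-L_0}$, and let $B$ be a ball containing its support. For $f\in C_c^\infty$, let $f_B$ be its average over $B$. Since $\pi$ and $a$ are bounded above and below on $B$, we have $\int_B(f-f_B)^2d\pi\le C\mathcal E(f)$. Combining this with (5) for $(1-\chi)(f-f_B)$ gives the Poincaré inequality.

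The converse is the argument of Gromov and Milman [11]. By (2), $|\sigma^T\nabla|G||$ is bounded. For $s$ beyond the median of $|G|$, the Poincaré inequality for $\min\{(|G|-s)_+,\delta\}$ gives

$$\delta^2\,\pi(|G|>s+\delta)\le C\,\pi(|G|>s).$$

Taking $\delta$ large gives exponential decay of the tail.

(ii) If $H(s)\ge cs^2$ for large $s$, then (3) holds with $\psi(t)=C\sqrt t$. Fix a smooth function $\phi$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Given $f\in C_c^\infty$ with $\pi(f^2)=1$, put $f_k=2^k\phi(2^{-k}f)$. Then $\pi(f_k\neq0)\le4^{-k}$, so for all large $k$ inequality (5) gives

$$k4^k\,\pi(|f|\ge2^{k+1})\le C\mathcal E(f_k).$$

Since $\sum_k\mathcal E(f_k)\le C\mathcal E(f)$, we obtain $\pi(f^2\log f^2)\le C+C\mathcal E(f)$. Together with the Poincaré inequality from (i), this implies the logarithmic Sobolev inequality [1, Section 5.1]. The converse is Herbst's argument [1, Section 5.4], applied to the functions $\min(|G|,n)$.

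(iii) We first construct $\psi$. By Corollary 4.3 below there is a definable $T$ with $e^{-H}\le T\le Ce^{-H}$. Put

$$\psi(t)=1+\inf\{s\ge0:T(s)\le e^{-t}\}.$$

This function is definable and non-decreasing, and $\pi(|G|>\psi(t))\le e^{-t}$. If $0\le s<\psi(t)-1$ then $H(s)<t+\log C$. Hence, by (6),

$$\int_1^\infty\frac{(\psi(t)-1)^2}{t^2}\,dt\le\int_0^\infty\frac{2s\,ds}{\max\{1,H(s)-\log C\}}<\infty .$$

Thus $\int^\infty\ell^2<\infty$. A definable function is eventually monotone, so $\ell$ is eventually non-increasing and (3) holds.

We now use Nash's method, in the form due to Grigor'yan [10]. Let $f\ge0$ be bounded with $\pi(f)=1$, and put $u=P^tf$, $y(t)=\pi(u^2)$ and $k=y/8$. Choose a $C^1$ function $\phi$ with $0\le\phi'\le1$ that vanishes on $[0,k]$ and satisfies $\phi(v)\ge v-2k$. Then $\pi(\phi(u)\ne0)\le1/k$ and $u^2\le\phi(u)^2+4ku$. While $L=\log k\ge L_0$, inequality (5) therefore gives

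$$y/2\le\pi(\phi(u)^2)\le C\ell(L)^2\,\mathcal E(u).$$

Since $y'=-2\mathcal E(u)$, we have $L'\le-c/\ell(L)^2$. So $L\le L_0$ from the time $t_0=C\int_{L_0}^\infty\ell^2$ onwards, whatever the choice of $f$.

It follows that $P^{t_0}$ is bounded from $L^1(\pi)$ to $L^2(\pi)$, and by symmetry from $L^2(\pi)$ to $L^\infty(\pi)$. The Poincaré inequality follows from (5) as in (i). Writing $P^t-\pi=P^{t_0}(P^{t-2t_0}-\pi)P^{t_0}$ gives the bound on $p_t$, and hence uniform ergodicity.

For the converse, choose $t$ with $\sup_x\|P^t(x,\cdot)-\pi\|\le1/4$. Let $A=\{|G|\le s_0\}$ have probability at least $1/2$, and let $B=\{|G|>s\}$ with $s>s_0$. The Davies–Gaffney inequality [5] gives

$$\tfrac14\pi(B)\le\int_BP^t(x,A)\,\pi(dx)\le\pi(B)^{1/2}e^{-c(s-s_0)^2/t}.$$

Hence $\liminf H(s)/s^2>0$. □

Combining this with Example 1 gives the multi-dimensional form of [23, Theorem 3.1].

**Corollary 3.3** *Let $\pi$ be tame on $\mathbb R^d$, let $a\asymp\langle x\rangle^{\gamma}I$, and put $H_0(r)=-\log\pi(|x|>r)$.*

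*(i) If $\gamma<2$, then $X$ is exponentially ergodic if and only if $\pi(\exp\{\varepsilon|x|^{1-\gamma/2}\})<\infty$ for some $\varepsilon>0$. It is uniformly ergodic if $\int^\infty r^{1-\gamma}H_0(r)^{-1}dr<\infty$.*

*(ii) If $\gamma=2$, then $X$ is exponentially ergodic if and only if $\pi(|x|^\varepsilon)<\infty$ for some $\varepsilon>0$. It is uniformly ergodic if $\int^\infty(\log r)\,(rH_0(r))^{-1}dr<\infty$.*

*(iii) If $\gamma>2$, then $X$ is uniformly ergodic whenever it is non-explosive, and in particular whenever $\pi(|x|^{\gamma-2})<\infty$.* □

To compare this with [23], suppose that $H_0(r)\asymp r^\beta$ with $\beta>0$, and write $\gamma_s=\gamma$ and $\gamma_b=\gamma+\beta-1$ as is done there. The conditions become $\gamma_b\ge\min(1,\gamma_s/2)$ for exponential ergodicity and $\gamma_b>1$ for uniform ergodicity.

**Remark** Condition (6) cannot be weakened. Let $\pi$ be rotation invariant and let $\sigma=\langle x\rangle^{\gamma/2}I$ with $\gamma\le2$. The radius $\rho=\int_0^{|x|}\langle r\rangle^{-\gamma/2}dr$ is comparable to $|G|$ at infinity, and away from $0$ it evolves as a one-dimensional diffusion with unit dispersion. Write $e^{-H_\rho}$ for its stationary tail. Its mean time to fall from $2s$ to $s$ is $2\int_s^{2s}du/H_\rho'(u)$, which is at least $2s^2/H_\rho(2s)$ by the Cauchy–Schwarz inequality. If (6) fails, the sum over dyadic $s$ diverges. Mean hitting times of balls are then unbounded, so $X$ is not uniformly ergodic.

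**Example 2 (ctd.)** Here $H_0(r)\asymp r^{2/k}$. A power dispersion gives exponential ergodicity exactly when $\gamma\ge2-4/k$. In particular the Langevin diffusion is exponentially ergodic for $k=2$ and for no larger $k$. Convergence is uniform if $\gamma>2-2/k$, and is not uniform if $\gamma<2-2/k$. □

**Example 3 (ctd.)** Here $H_0(r)\asymp(\log r)^2$. Convergence is exponential exactly when $\gamma\ge2$, and it is uniform for every $\gamma>2$. □

**Example 4 (A target that is not tame)** The density $\pi(x)\propto\exp\{-x^2(2+\sin x)\}$ on $\mathbb R$ has sub-Gaussian tails. Take $x_0$ large with $\sin x_0=1$, and let $f$ rise linearly from $0$ to $1$ on $[x_0-\frac12,x_0+\frac12]$. For any power dispersion, $\mathcal E(f)\le e^{-5x_0^2/2}$ and $\operatorname{Var}_\pi f\ge e^{-3x_0^2/2}$ once $x_0$ is large enough. So no such diffusion is exponentially ergodic. □

In [23, Theorem 3.2] the dispersion is fitted to the tail of the target. For tame targets with a logarithmic moment no fitting is needed.

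**Theorem 3.4** *Put $\Lambda(x)=1+\log\langle x\rangle$, and take the scalar dispersion $\sigma(x)=\langle x\rangle\Lambda(x)^{3/2}$. For every $d$ and every tame $\pi$ on $\mathbb R^d$ with $\pi(\Lambda)<\infty$, the diffusion*

$$dX=\tfrac12\big(\sigma^2\nabla\log\pi+\nabla\sigma^2\big)(X)\,dt+\sigma(X)\,dW$$

*is non-explosive and uniformly ergodic.*

**Proof** The cutoffs $\chi(\Lambda/R)$ have energy at most $C\int_{\Lambda\ge R}\Lambda\,d\pi$, which tends to $0$. So $X$ is non-explosive.

Take $G=(x/\sigma,\Lambda^{-1/2})$. With $\theta$ as in Example 1, the matrix $DG^TDG$ has tangential eigenvalue $\sigma^{-2}$ and radial eigenvalue

$$\sigma^{-2}\Big[\Big(1-\theta-\frac{3\theta}{2\Lambda}\Big)^2+\frac\theta4\Big]\asymp\sigma^{-2}.$$

Thus (2) holds with $G$ bounded, and Theorem 3.2(iii) applies. □

## 4 Decomposing a tame measure

By Wilkie's theorem [25], the definable sets form an o-minimal structure. We use the following standard consequences, together with the elementary properties of dimension; see [7].

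- **Cell decomposition.** Given finitely many definable sets and functions, there is a finite partition into $C^1$ cells, compatible with the sets, on each of which the functions are $C^1$. Cells are built one coordinate at a time, as graphs of continuous definable functions or bands between them. Fibres of cells are cells, and cells that are not open are null sets.
- **Monotonicity.** A definable function of one variable is piecewise $C^1$ and monotone. The number of pieces is bounded in a definable family.
- **Choice.** A definable family of non-empty sets has a definable section.
- **Components.** In a definable family of sets, the relation of lying in the same connected component is definable.

We also need one fact that is special to the exponential field, due to Jones and Wilkie [13] and based on [25].

- **Implicit definition.** Let $w$ be definable on an open subset of $\mathbb R^n$. Apart from a definable set of smaller dimension, its domain is a finite union of open cells with the following property. On each cell, $w$ is a coordinate of a continuous definable map $z=(z_1,\dots,z_k)$ that satisfies $k$ polynomial equations in the $x_i,z_j,e^{x_i},e^{z_j}$, with non-vanishing Jacobian in $z$.

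On such a cell $z$ is analytic. By implicit differentiation, the field generated over $\mathbb R$ by the $x_i,z_j,e^{x_i},e^{z_j}$ is closed under partial derivatives.

The primitive of a definable function need not be definable. Our first step is to find a definable substitute. The idea that finite transcendence degree limits the number of growth scales comes from Rosenlicht's work on Hardy fields [22]; here we need it uniformly in parameters.

**Lemma 4.1** *Let $w(p,y)>0$ be definable on a set $Y\subset\mathbb R^m\times\mathbb R$. There are a definable $F$ and a constant $C$ such that, for every $p$ and all but finitely many $y$ in the fibre $Y_p$,*

$$C^{-1}w\le|\partial_yF|\le Cw. \tag{7}$$

**Proof** We use induction on the dimension of the projection of $Y$ to $\mathbb R^m$. We may treat cells separately, ignore those with finite fibres, and identify the base of each remaining cell with an open cell by a coordinate projection. So assume that $Y$ is open. We may discard any definable subset of smaller dimension, because the parameters over which it has an infinite fibre form a set of smaller dimension, to which the induction applies.

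We may therefore assume that $Y$ is an open cell and that $w$ lies in a field $\mathbb K$ of definable meromorphic functions on $Y$. This field contains $y$, is closed under ${}'=\partial_y$, and has finite transcendence degree $n\geq1$ over $\mathbb R$. Define

$$g_0=y,\qquad W_{k+1}=w/g_k',\qquad g_{k+1}=\log|W_{k+1}|.$$

The functions $W_k$ and $g_k'=W_k'/W_k$ belong to $\mathbb K$. If $g_k'$ vanishes identically for a first index $k\le n+2$, then $F=W_kg_{k-1}$ satisfies $F'=w$ and we are done. Otherwise discard the zeros and poles of $W_k$ and $g_k'$ for $k\le n+2$.

The functions $W_1,\dots,W_{n+1}$ satisfy a non-trivial polynomial relation with real coefficients. Let it have $\nu$ terms and degree $D$. Put $A=2D+2$ and

$$s_k=g_{k+1}'/g_k'=W_{k+1}/W_{k+2},\qquad1\le k\le n+1.$$

Subdivide into open cells on which each $|s_k|$ stays in one of the ranges $(0,1/A)$, $[1/A,A]$ and $(A,\infty)$.

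If some $|s_k|$ lies in $[1/A,A]$, take $F=W_{k+1}$, for which $F'=ws_k$. In the remaining two cases we show that some $g_j$ with $j\ge1$ has uniformly bounded oscillation on the fibres. This suffices, since for a definable section $y_0(p)$ the function $F=W_j(p,y_0(p))\,g_{j-1}$ then satisfies (7).

Suppose first that $|s_k|>A$ for some $k\le n$. We have

$$(1/s_k)'=g_k'\,(s_{k+1}-1),\qquad|s_{k+1}-1|\ge\tfrac12.$$

On each fibre $1/s_k$ is monotone and bounded by $1/A$ in modulus. So $g_k$ oscillates by at most $4/A$.

Suppose finally that $|s_k|<1/A$ for all $k\le n$. At each point, the two largest terms of the polynomial relation have moduli whose ratio lies in $[1/\nu,\nu]$. For a fixed pair of terms, the logarithm of this ratio is

$$h=\text{constant}+\sum_{k\ge j}\alpha_kg_k,$$

with integers $|\alpha_k|\le D$ and $\alpha_j\ne0$. Since $D/(A-1)\le\frac12$, we have $|h'|\ge\frac12|g_j'|\ge\frac12|g_{n+1}'|$. Hence $h$ is monotone on each fibre, and $g_{n+1}$ varies by at most $4\log\nu$ on the interval where $|h|\le\log\nu$. At most $\nu^2$ such intervals cover the fibre, so $g_{n+1}$ has bounded oscillation. □

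The next proof uses $F$ to parametrize fibres by approximate quantiles, in the manner of the Knothe map.

**Proposition 4.2** *Let $(U_p,w_p,G_p)$ be a definable family in which $U_p\subset\mathbb R^d$ is open, $w_p$ is positive and integrable on $U_p$, and $G_p:U_p\to[-1,1]^M$ is a $C^1$ immersion. There are constants $C,N$, definable families of sets $Q_i(p)\subset U_p$, and definable functions $m_i(p)\geq0$, $1\le i\le N$, such that for every $p$:*

*(a) the sets $Q_i(p)$ cover $U_p$ up to a null set;*

*(b) $C^{-1}m_i(p)\le\int_{Q_i(p)}w_p\le Cm_i(p)$;*

*(c) for every bounded $f\in C^1(U_p)$,*

$$\inf_{c\in\mathbb R}\int_{Q_i(p)}|f-c|\,w_p\le C\int_{U_p}|\nabla f|_{G_p}\,w_p.$$

**Proof** We use induction on $d$, for all $M$ at once. The case $d=0$ is trivial. We suppress $p$: all constructions below are definable in $p$, and all constants are independent of it.

Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, and take $F$ from Lemma 4.1 with parameters $(p,x)$. It suffices to treat separately each cell of a decomposition in the variables $(p,x,y)$. We may thus assume that

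$$U=\{(x,y):x\in U',\ \alpha(x)<y<\beta(x)\}$$

with $U'$ open, and that $w$ and $F$ are $C^1$ and satisfy (7) on $U$. We may also assume that $w/|\partial_yG|$ and each coordinate of $G$ are monotone in $y$.

*Parametrizing the fibres.* The definable function $m(x)=|F(x,\beta(x)-)-F(x,\alpha(x)+)|$ satisfies $m(x)\asymp\int w(x,y)\,dy$, so it is finite almost everywhere. After removing a relatively closed definable null set from $U'$, both one-sided limits are finite and $C^1$. For $0<s<1$ define $y(x,s)$ by

$$|F(x,y(x,s))-F(x,\alpha(x)+)|=s\,m(x).$$

This function is $C^1$, and on each fibre

$$w\,dy\asymp m(x)\,ds. \tag{8}$$

*The inequality on a fibre.* Each fibre has length $\int|\partial_yG|\,dy\le2M$. Since $w/|\partial_yG|$ is monotone, the $w$-mass on one of the two sides of any point $y$ is at most $2Mw(x,y)/|\partial_yG(x,y)|$. If $y_0$ is the median of the fibre, Fubini's theorem gives

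$$\int|f-f(x,y_0)|\,w\,dy\le\int|\partial_yf|\,\min\Big\{\int_\alpha^yw,\int_y^\beta w\Big\}\,dy\le2M\int|\nabla f|_G\,w\,dy. \tag{9}$$

*A map on the base.* Put $\widehat G(x,s)=G(x,y(x,s))$. The continuous functions $s\mapsto|D_x\widehat G(x,s)e|$ form a definable family with parameters $(p,x,e)$. So there is an integer $B$ such that each is monotone between at most $B$ breakpoints. Let $K=(d-1)B+3$, let $J_j=[j/K,(j+1)/K]$ for $1\le j\le K-2$, and define

$$\widetilde G(x)=\big(\widehat G(x,j/K)\big)_{1\le j\le K-1}.$$

This is a $C^1$ immersion of $U'$ into $[-1,1]^{M(K-1)}$.

We claim that for every $x\in U'$ there is a $j$ such that

$$|D_x\widehat G(x,s)e|\le d\,|D\widetilde G(x)e|\qquad\text{for all }s\in J_j\text{ and all }e. \tag{10}$$

Take a basis $e_1,\dots,e_{d-1}$ that is orthonormal for the norm $|D\widetilde G(x)e|$. The $d-1$ functions $|D_x\widehat G(x,\cdot)e_i|$ are at most $1$ at every grid point. By the choice of $K$, some $J_j$ has none of their breakpoints in its interior. All of them are then at most $1$ on $J_j$, and (10) follows by linearity.

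Let $U_j'$ be the interior of the set of $x$ for which (10) holds with index $j$. These sets are definable and cover $U'$ up to a null set.

*The induction step.* Apply the induction hypothesis to $(U_j',m,\widetilde G)$ for each $j$. For each resulting piece $Q'$, let $Q$ be the part of $U$ above $Q'$, and give it the same mass function. Then (a) holds, and (b) follows from (8).

For (c), put

$$\bar f(x)=K\int_{J_j}f(x,y(x,s))\,ds,$$

which is bounded and $C^1$ on $U_j'$. By (8),

$$m(x)\,|\bar f(x)-f(x,y_0)|\le C\int|f-f(x,y_0)|\,w\,dy.$$

So (9) gives

$$\int_Q|f-\bar f|\,w\le C\int_U|\nabla f|_G\,w.$$

The chain rule and (10) give $|\nabla\bar f|_{\widetilde G}(x)\le dK\int_{J_j}|\nabla f|_G(x,y(x,s))\,ds$. By (8) and the induction hypothesis,

$$\inf_c\int_Q|\bar f-c|\,w\le C\int_{U_j'}|\nabla\bar f|_{\widetilde G}\,m\le C\int_U|\nabla f|_G\,w.$$

Adding the last two displays proves (c). □

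**Corollary 4.3** *If $\pi$ is tame and $(U_p)$ is a definable family of open sets, then $\pi(U_p)\asymp T(p)$ for some definable $T$.*

**Proof** Apply Proposition 4.2 with $G_p(x)=x/\langle x\rangle$, and take $T=\sum_im_i$. □

For globally subanalytic integrands, parameter integrals are known exactly [4]. Corollary 4.3 gives only their order of magnitude, but it allows exponentials.

## 5 Isoperimetry for small sets

It remains to exclude pieces of small mass that are cut off from the rest of the measure. The argument follows the curve selection idea in Kurdyka's proof of the o-minimal Łojasiewicz inequality [14]. If such pieces existed at all small masses, they would form a definable curve, and that curve would itself lead to heavier pieces.

Throughout this section $\psi$ and $\ell$ are as in Proposition 3.1. By (3), $\psi(2t)\le2\psi(t)$ and $\ell(t/2)\le2\ell(t)$ for large $t$.

**Lemma 5.1** *Let $Z\subset\mathbb R\times\mathbb R^k$ be definable, and suppose that $|\zeta|\le C_0\psi(t)$ for all $(t,\zeta)\in Z$ with $t$ large. Put $C_1=16C_0\sqrt k$. For each $\lambda\ge1$ there is a $t_\lambda$ with the following property. Every $(t,\zeta)\in Z$ with $t\ge t_\lambda$ lies in a connected subset of*

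$$\{(t',\zeta')\in Z:\ t-\lambda\le t'\le t,\ |\zeta'-\zeta|\le C_1\lambda\,\ell(t)\} \tag{11}$$

*that contains a point with $t'=t-\lambda$.*

**Proof** The sets (11) form a definable family. Hence the set of points of $Z$ at which the conclusion fails is definable. Suppose that it contains points with arbitrarily large $t$. By definable choice it contains a definable curve $(t,\zeta(t))$, defined for all large $t$.

Each coordinate $\zeta_i$ is eventually $C^1$, with a monotone derivative of constant sign. On one of the intervals $[t/2,t]$ and $[t,2t]$ we therefore have $|\dot\zeta_i|\ge|\dot\zeta_i(t)|$. It follows that

$$\tfrac t2\,|\dot\zeta_i(t)|\le2C_0\psi(2t)\le4C_0\psi(t).$$

Thus $|\dot\zeta(t)|\le8C_0\sqrt k\,\ell(t)$ for large $t$. The arc of the curve over $[t-\lambda,t]$ then lies in (11) for large $t$, which is a contradiction. □

**Proof of Proposition 3.1** Let $r_0$ be an upper bound for $\ell(t)$ at large $t$. For $\zeta=(z,r)\in\mathbb R^M\times(0,r_0]$, put $U_\zeta=\{|G-z|<r\}$. Apply Proposition 4.2 to this family, with the definable weight $w\asymp\pi$ and the maps $(G-z)/r$. We obtain pieces $Q_i(\zeta)$ with $\pi(Q_i(\zeta))\asymp m_i(\zeta)$ and

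$$\inf_c\int_{Q_i(\zeta)}|g-c|\,d\pi\le Cr\int_{U_\zeta}|\sigma^T\nabla g|\,d\pi \tag{12}$$

for all bounded $C^1$ functions $g$.

*Continuous families of pieces.* Take a cell decomposition in the variables $(\zeta,x)$ that is compatible with the sets $\{x\in Q_i(\zeta)\}$ and $\{m_i(\zeta)>0\}$. Fix $\zeta$ in a base cell. Almost every $x$ lies in an open fibre of some cell over $\zeta$, and it remains in the fibre of that cell over all nearby points of the base cell. By dominated convergence, $\zeta\mapsto\mathbf 1_{Q_i(\zeta)}$ is continuous in $L^1(\pi)$ on each base cell.

For each $i$ and each base cell on which $m_i>0$, let $Z$ be the set of points $(-\log m_i(\zeta),\zeta)$ with $\zeta$ in that cell. If $(t,\zeta)\in Z$ and $t$ is large, then

$$\pi(|G|>|z|-r)\ge\pi(Q_i(\zeta))\ge ce^{-t}>e^{-2t}.$$

By (3), $|z|-r<\psi(2t)$. Hence $|\zeta|\le C_0\psi(t)$, and Lemma 5.1 applies to each of these finitely many sets $Z$.

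*Localization.* Let $\lambda\ge1$, to be fixed below, and take $L$ large depending on $\lambda$. From now on the constants $C$ do not depend on $\lambda$, $L$ or $f$. Put $h=\ell(L)$, and let $z$ range over the lattice $hM^{-1/2}\mathbb Z^M$. The sets $U_{(z,h)}$ cover $\mathbb R^d$. Each point lies in at most $C\lambda^M$ of the larger sets

$$B_z=\{|G-z|<(1+4C_1\lambda)h\}.$$

Let $f$ be as in the proposition. We may assume that $\pi(|\sigma^T\nabla f|)<\infty$. Let $\nu_z$ be the image under $|f|$ of the measure $\mathbf 1_{B_z}|\sigma^T\nabla f|\,d\pi$. For almost every $s>0$, all the $\nu_z$ have a finite derivative $\nu_z'(s)$. Fix such an $s$ and put $S=\{|f|>s\}$, so that $\pi(S)\le e^{-L}$.

Apply (12) to $\phi_\varepsilon(|f|)$, where $\phi_\varepsilon$ is $C^1$ and rises from $0$ to $1$ on $[s,s+\varepsilon]$ with slope at most $2/\varepsilon$. Letting $\varepsilon\to0$ gives

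$$\min\{\pi(Q'\cap S),\pi(Q'\setminus S)\}\le Cr'\,\nu_z'(s) \tag{13}$$

for every piece $Q'=Q_i(\zeta')$ with $\zeta'=(z',r')$ and $U_{\zeta'}\subset B_z$.

*The local estimate.* We claim that every piece $Q=Q_i(z,h)$ satisfies

$$\pi(Q\cap S)\le C\lambda h\,\nu_z'(s)+Ce^{-\lambda}\,\pi(S\cap B_z). \tag{14}$$

If $\pi(Q\cap S)\le\frac12\pi(Q)$, this follows from (13).

Otherwise $0<\pi(Q)<2e^{-L}$. Then $t=-\log m_i(z,h)$ satisfies $t\ge L-C\ge\max(L/2,t_\lambda)$, and in particular $\ell(t)\le2h$. Lemma 5.1 supplies a connected family of pieces $Q'=Q_i(\zeta')$ that includes $Q$. All its members satisfy

$$U_{\zeta'}\subset B_z,\qquad r'\le C\lambda h,\qquad\pi(Q')\ge c\,\pi(Q),$$

and one of them, say $Q''$, satisfies $\pi(Q'')\ge ce^\lambda\pi(Q)$.

The fraction $\pi(Q'\cap S)/\pi(Q')$ is continuous on this family and exceeds $\frac12$ at $Q$. If it equals $\frac12$ for some $Q'$, then (13) gives

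$$\pi(Q)\le C\pi(Q')\le C\lambda h\,\nu_z'(s).$$

If not, it exceeds $\frac12$ at $Q''$ by connectedness, and

$$\pi(Q)\le Ce^{-\lambda}\pi(Q'')\le Ce^{-\lambda}\pi(S\cap B_z).$$

This proves (14).

*Summation.* Summing (14) over $i$ and $z$ gives

$$\pi(S)\le C\lambda h\sum_z\nu_z'(s)+C\lambda^Me^{-\lambda}\,\pi(S).$$

Fix $\lambda$ so that the last coefficient is at most $\frac12$, and then fix $L_0$. Integrating over $s$ yields

$$\pi(|f|)\le C\lambda h\sum_z\int_{B_z}|\sigma^T\nabla f|\,d\pi\le C\lambda^{M+1}\,\ell(L)\,\pi(|\sigma^T\nabla f|),$$

which is (4). □

## References

[1] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] A. Bertazzi and G. Vasdekis. Sampling with time-changed Markov processes. arXiv:2501.15155, 2025.

[3] M.-F. Chen. *Eigenvalues, Inequalities, and Ergodic Theory*. Springer, 2005.

[4] R. Cluckers and D.J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156 (2011), 311–348.

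[5] E.B. Davies. Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.* 58 (1992), 99–119.

[6] R. Douc, G. Fort and A. Guillin. Subgeometric rates of convergence of $f$-ergodic strong Markov processes. *Stochastic Process. Appl.* 119 (2009), 897–923.

[7] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[8] G. Fort and G.O. Roberts. Subgeometric ergodicity of strong Markov processes. *Ann. Appl. Probab.* 15 (2005), 1565–1589.

[9] M. Fukushima, Y. Oshima and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*, 2nd edition. De Gruyter, 2011.

[10] A. Grigor'yan. Heat kernel upper bounds on a complete non-compact manifold. *Rev. Mat. Iberoamericana* 10 (1994), 395–452.

[11] M. Gromov and V.D. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.* 105 (1983), 843–854.

[12] B. Helffer and F. Nier. *Hypoelliptic Estimates and Spectral Theory for Fokker–Planck Operators and Witten Laplacians*. Lecture Notes in Mathematics 1862, Springer, 2005.

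[13] G.O. Jones and A.J. Wilkie. Locally polynomially bounded structures. *Bull. London Math. Soc.* 40 (2008), 239–248.

[14] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48 (1998), 769–783.

[15] Y.-H. Mao. Strong ergodicity for Markov processes by coupling methods. *J. Appl. Probab.* 39 (2002), 839–852.

[16] A. Mijatović and H. Xie. Tempered Langevin diffusions with polynomial-tailed targets: explosions, moment thresholds and ergodicity. arXiv:2610.30024, 2026.

[17] E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. *Duke Math. J.* 154 (2010), 207–239.

[18] R.M. Neal. Slice sampling. *Ann. Statist.* 31 (2003), 705–767.

[19] G.O. Roberts and O. Stramer. Langevin diffusions and Metropolis–Hastings algorithms. *Methodol. Comput. Appl. Probab.* 4 (2002), 337–357.

[20] G.O. Roberts and R.L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2 (1996), 341–363.

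[21] G.O. Roberts and R.L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.* 38A (2001), 37–41.

[22] M. Rosenlicht. The rank of a Hardy field. *Trans. Amer. Math. Soc.* 280 (1983), 659–671.

[23] O. Stramer and R.L. Tweedie. Geometric and subgeometric convergence of diffusions with given stationary distributions, and their discretizations. Preprint, 1997. Published as Langevin-type models I, *Methodol. Comput. Appl. Probab.* 1 (1999), 283–306.

[24] A. Valette and G. Valette. Poincaré inequality on subanalytic sets. *J. Geom. Anal.* 31 (2021), 10464–10472.

[25] A.J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9 (1996), 1051–1094.
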